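# A Scalar Proof of the Convergence Conditions for Non-Hierarchical Clock Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Brown, Klein, and Wang analyzed a synchronization rule in which a randomly selected node moves its clock toward that of a partner. Assuming exact pairwise estimates, they gave a matrix criterion for the squared pairwise error to decrease in expectation from every unsynchronized state. For $N$ nodes with equiprobable pairs, they reduced it to the sharp stepsize bound $\mu<N/(N-1)$. This paper recovers both theorems in full from one scalar identity, which is proved by rewriting a square and summing. The stepsize bound then follows by cancellation, with no matrices, eigenvalues, induction, or network average. The identity also gives the entries of the criterion matrix explicitly. It further shows that the same bound is exact for every connected network in which each node is as likely to be a sender as a receiver.

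**Index Terms**—clock synchronization, asymmetric gossip, consensus, stepsize

## I. Introduction

Nodes in a wireless network can agree on a common clock without a root node by making repeated pairwise corrections. In the scheme of Brown, Klein, and Wang [1], one node of a random pair measures its difference from the other and removes a multiple $\mu$ of that difference. Such a correction can move the node away from the rest of the network, so the total disagreement need not fall at every step. The question is when it falls in expectation.

Two answers are given in [1], both for exact estimates. The first is a positive definiteness test for arbitrary pair probabilities, obtained by expanding a squared norm. The second is the explicit bound $\mu<N/(N-1)$ for equiprobable pairs, and it accounts for most of the proof effort. Its derivation uses a recursive description of a pair-indexed matrix, an induction for the Gram matrix, a diagonalization by means of the matrix inversion lemma, and an evaluation of the products in the test. The same authors return to the problem in [2].

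In the consensus literature, this update is called asymmetric gossip. Fagnani and Zampieri [3], [4] study it through second moments of the random update matrix, measuring disagreement from the current network average. Their analysis includes the complete graph, so the contraction factor in Theorem 2 below should not be regarded as new. Frasca and Hendrickx [5] treat balanced probabilities and $0<\mu<1$ with Laplacian quadratic forms, in order to bound the error of the consensus value. Their use of balance is closely related to its use here. For two-sided updates, Shi, Johansson, and Johansson [6] find a convergence threshold that does not depend on the connected topology.

Pairwise distances have also been used directly. Bellachehab and Jakubowicz [7] analyze two-sided midpoint gossip in metric spaces by comparing the active pair with each third node and summing. The argument below applies that idea to a one-sided update with any positive stepsize. The algebraic identity it uses is the collinear case of Stewart's theorem in classical geometry. The descriptions of [2]–[4] and [7] are from memory and have not been checked against their full texts. In particular, Theorem 3 below may overlap with [2].

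The contribution of this paper is a short route to the theorems of [1]. One correction changes the error by the sum of two terms. The first reverses sign when sender and receiver are interchanged. The second is a square multiplied by $-\mu(N-(N-1)\mu)$. With equiprobable pairs the first term cancels, and the sign of the second gives the stepsize bound. This removes the matrix calculations of [1]. It also avoids passing to deviations from the network average, which itself moves under a one-sided update. For general probabilities, the same two terms give the positive definiteness test with explicit entries. The only step retained from [1] is a one-line expansion that matches this test to its original notation. No result from the references is assumed.

Section II fixes the model, and Section III states the identity and the theorems. Section IV evaluates the examples of [1], and Section V concludes. All proofs are in the Appendices. The stepsize bound needs only Appendices A and C.

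*Notation:* Boldface symbols are vectors or matrices, $\|\cdot\|$ is the Euclidean norm, $(\cdot)^\top$ is the transpose, and $\mathrm E\{\cdot\}$ is expectation. Node indices run over $1,\dots,N$ unless a range is given.

## II. System Model

There are $N\ge2$ nodes. In each timeslot, a sender/receiver pair $(i,j)$ is drawn with probability $p_{i,j}$, independently of the past. Here $p_{i,i}=0$ and $\sum_{i,j}p_{i,j}=1$. The *imbalance* of node $a$ is

$$
\sigma_a=\sum_b\,(p_{a,b}-p_{b,a}),
$$

so that $\sum_a\sigma_a=0$. The network is *balanced* if every $\sigma_a$ is zero, as happens whenever $p_{a,b}=p_{b,a}$ for all $a,b$. It is *connected* if the undirected graph with edges $\{a,b\}$ satisfying $p_{a,b}+p_{b,a}>0$ is connected.

### A. Reference Time and Local Time

At reference time $t$, the clock of node $a$ reads $\beta_at+\Delta_a$, where $\beta_a$ is its drift and $\Delta_a$ its offset. The network is synchronized when all drifts agree and all offsets agree. As in the theorems of [1], differences between clocks are assumed to be estimated without error.

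## III. Non-Hierarchical Network Synchronization

### A. Step 1: Drift Compensation

Write $\beta_{a,b}[k]=\beta_a[k]-\beta_b[k]$ for the pairwise drifts in timeslot $k$, and collect those with $a<b$ in a vector $\boldsymbol\beta[k]$. Any vector of differences of $N$ real numbers formed in this way is called a *state*.

Fix a stepsize $\mu>0$. When $(i,j)$ is drawn, the sender sets

$$
\beta_i[k+1]=(1-\mu)\beta_i[k]+\mu\beta_j[k], \tag{1}
$$

and no other drift changes. From here on, a quantity without a time index is evaluated at time $k$.

### B. Step 2: Offset Compensation

Once the drifts agree, the offsets are corrected by (1) with $\Delta$ in place of $\beta$. Every result below therefore holds for offsets as well.

### C. Convergence Analysis

The error is $\|\boldsymbol\beta\|^2=\sum_{a<b}\beta_{a,b}^2$, and its expected one-step decrease is

$$
D(\boldsymbol\beta)=\|\boldsymbol\beta\|^2-\mathrm E\bigl\{\|\boldsymbol\beta[k+1]\|^2\,\big|\,\boldsymbol\beta[k]=\boldsymbol\beta\bigr\}.
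$$

Following [1], *monotonic expected convergence* means that $D(\boldsymbol\beta)>0$ for every nonzero state. Define

$$
r_a=\sum_\ell\beta_{a,\ell}^2,\qquad c=N-(N-1)\mu .
$$

Thus $r_a$ is the part of the error that involves node $a$. Appendix A shows that, when $(i,j)$ is drawn,

$$
\boxed{\;\|\boldsymbol\beta\|^2-\|\boldsymbol\beta[k+1]\|^2=\mu\,(r_i-r_j)+\mu c\,\beta_{i,j}^2\;} \tag{2}
$$

The following matrices are needed only to state the general criterion as it appears in [1]. Let $\boldsymbol q_i$ be the vector indexed by pairs $a<b$ whose entry is $1$ if $a=i$, $-1$ if $b=i$, and $0$ otherwise. Put $\boldsymbol Q_N=[\boldsymbol q_1,\dots,\boldsymbol q_{N-1}]$. Define $\boldsymbol R$ by

$$
\boldsymbol R\boldsymbol v=\sum_{i\ne j}p_{i,j}\,v_{i,j}\,\boldsymbol q_i
$$

for every pair-indexed vector $\boldsymbol v$, with the convention $v_{b,a}=-v_{a,b}$. Let $\boldsymbol S$ be diagonal, with entry $(N-1)(p_{a,b}+p_{b,a})$ at the pair $a<b$.

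**Theorem 1 (General Networks).** *Under update (1), monotonic expected convergence holds if and only if*

$$
\boldsymbol A=\boldsymbol Q_N^\top(\boldsymbol R+\boldsymbol R^\top-\mu\boldsymbol S)\boldsymbol Q_N
$$

*is positive definite. Moreover, with*

$$
w_{a,b}=c\,(p_{a,b}+p_{b,a})+\sigma_a+\sigma_b, \tag{3}
$$

*the entries of $\boldsymbol A$ are $A_{a,b}=-w_{a,b}$ for $a\neq b$ and $A_{a,a}=\sum_{\ell\ne a}w_{a,\ell}$, where $a,b\le N-1$ and $\ell\le N$.*

The first assertion is Theorem 1 of [1]. Appendix B proves both assertions.

**Theorem 2 (Equiprobable Pairs).** *Under update (1) with $p_{i,j}=\frac1{N(N-1)}$ for all $i\ne j$,*

$$
\mathrm E\bigl\{\|\boldsymbol\beta[k+1]\|^2\,\big|\,\boldsymbol\beta\bigr\}
=\left(1-\frac{2\mu\,(N-(N-1)\mu)}{N(N-1)}\right)\|\boldsymbol\beta\|^2 . \tag{4}
$$

*Hence, at each nonzero state, the error decreases strictly in expectation if and only if $\mu<\frac N{N-1}$.*

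The last assertion is Theorem 2 of [1]. Its proof, in Appendix C, does not use Theorem 1.

Explicit stepsize bounds for other topologies are proposed as future work in [1]. Identity (2) gives the following ones, proved in Appendix D.

**Theorem 3 (Balanced and Unbalanced Networks).** *Assume update (1).*

*(i) A balanced network has monotonic expected convergence if and only if it is connected and $\mu<\frac N{N-1}$.*

*(ii) An unbalanced network has a node $m$ with $\sigma_m<0$. For every such node, monotonic expected convergence requires*

$$
\mu<\frac N{N-1}-\frac{N-2}{N-1}\cdot\frac{|\sigma_m|}{\sum_b(p_{m,b}+p_{b,m})}. \tag{5}
$$

*In particular, for $N\ge3$, monotonic expected convergence holds throughout $0<\mu<\frac N{N-1}$ exactly when the network is connected and balanced.*

### D. Discussion

The value $N/(N-1)$ has a simple explanation. At $\mu=1$, node $i$ copies node $j$. It gives up its own squared distances, which total $r_i$, and takes on those of $j$, except that the distance between the two disappears. In a balanced network $r_i$ and $r_j$ have the same mean, so the average gain is one squared gap $\beta_{i,j}^2$.

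For general $\mu$, the gain is a quadratic that vanishes at $\mu=0$. Its leading coefficient is $-(N-1)$ squared gaps, because $N-1$ distances move. In units of the mean squared gap, the expected gain must therefore be $N\mu-(N-1)\mu^2$.

This quadratic is largest at $\mu=\frac N{2(N-1)}$. That stepsize, found in [1] for equiprobable pairs, thus maximizes the expected one-step decrease at every state of every balanced network.

## IV. Numerical Results

The formulas above evaluate the examples of [1] without simulation or numerical eigenvalue computation.

### A. Equiprobable Sender/Receiver Pairs

For $N=10$, the factor in (4) is $1-\mu(10-9\mu)/45$. At $\mu=0.1,\ 0.5,\ 1,\ 1.2$, it is approximately $0.980,\ 0.939,\ 0.978,\ 1.021$. The mean squared error decays geometrically in the first three cases, fastest at $\mu=0.5$, and grows geometrically in the fourth.

### B. Partitioned Network with Gateway Node

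Two cliques, $\{1,\dots,5\}$ and $\{5,\dots,10\}$, share one node, and each ordered pair within a clique has probability $1/50$. The network is connected and balanced. By Theorem 3, the threshold found numerically as $1.11$ in [1] is exactly $10/9$.

### C. An Unbalanced Three-Node Network

Let $p_{1,3}=0.9$ and $p_{2,3}=p_{3,1}=0.05$. The imbalances are $0.85,\ 0.05,\ -0.9$, and (3) gives

$$
w_{1,2}=0.9,\qquad w_{1,3}=2.8-1.9\mu,\qquad w_{2,3}=-0.7-0.1\mu .
$$

Theorem 1 then yields

$$
\boldsymbol A=\begin{bmatrix}3.7-1.9\mu&-0.9\\-0.9&0.2-0.1\mu\end{bmatrix},
$$

in agreement with [1]. At $\boldsymbol z=[1,4]^\top$, the quadratic form is $\boldsymbol z^\top\boldsymbol A\boldsymbol z=-0.3-3.5\mu<0$. No positive stepsize gives monotonic expected convergence.

## V. Conclusions and Extensions

For exact estimates and a fixed positive stepsize, the convergence conditions of [1] come from averaging identity (2). In a connected balanced network, its antisymmetric term cancels and only the sign of $N-(N-1)\mu$ matters. In other networks, that term adds the node imbalances to the weights (3).

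For unbalanced networks, (5) is proved only as a necessary condition, and the exact test remains Theorem 1. Estimation noise and simultaneous correction of drifts and offsets are not treated here.

## Appendix A: The One-Step Identity

Suppose $(i,j)$ is drawn. Only the $N-1$ differences between $i$ and another node $\ell$ can change. By (1), $\beta_{i,\ell}[k+1]=(1-\mu)\beta_{i,\ell}+\mu\beta_{j,\ell}$ for every $\ell\ne i$, including $\ell=j$. For all real $x,y,\mu$,

$$
x^2-\bigl((1-\mu)x+\mu y\bigr)^2=\mu(x^2-y^2)+\mu(1-\mu)(x-y)^2 .
$$

Take $x=\beta_{i,\ell}$ and $y=\beta_{j,\ell}$, so that $x-y=\beta_{i,j}$, and sum over $\ell\ne i$. The terms $x^2$ total $r_i$, and the terms $y^2$ total $r_j-\beta_{i,j}^2$. Hence

$$
\|\boldsymbol\beta\|^2-\|\boldsymbol\beta[k+1]\|^2
=\mu\bigl(r_i-r_j+\beta_{i,j}^2\bigr)+(N-1)\mu(1-\mu)\beta_{i,j}^2 .
$$

This is (2), since $1+(N-1)(1-\mu)=c$. ∎

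## Appendix B: Proof of Theorem 1

By the definitions of $\sigma_a$ and $r_a$,

$$
\sum_{i,j}p_{i,j}(r_i-r_j)=\sum_a\sigma_ar_a=\sum_{a<b}(\sigma_a+\sigma_b)\beta_{a,b}^2 .
$$

Averaging (2) therefore gives

$$
D(\boldsymbol\beta)=\mu\sum_{a<b}w_{a,b}\,\beta_{a,b}^2 . \tag{6}
$$

Put $z_a=\beta_{a,N}$, so that $z_N=0$ and $\beta_{a,b}=z_a-z_b$. The states are exactly the vectors $\boldsymbol\beta=\boldsymbol Q_N\boldsymbol z$ with $\boldsymbol z=[z_1,\dots,z_{N-1}]^\top\in\mathbb R^{N-1}$, and $\boldsymbol\beta=\boldsymbol 0$ if and only if $\boldsymbol z=\boldsymbol 0$. By (6), $D/\mu$ is the quadratic form in $\boldsymbol z$ of the symmetric matrix whose entries are listed in the theorem. Monotonic expected convergence is therefore equivalent to positive definiteness of that matrix.

To identify it with $\boldsymbol A$, note that $\boldsymbol\beta[k+1]=\boldsymbol\beta-\mu\beta_{i,j}\boldsymbol q_i$ and $\|\boldsymbol q_i\|^2=N-1$. Expanding the square, as in [1], gives

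$$
\frac{D}{\mu}=\sum_{i\ne j}p_{i,j}\Bigl(2\beta_{i,j}\,\boldsymbol\beta^\top\boldsymbol q_i-\mu(N-1)\beta_{i,j}^2\Bigr)
=\boldsymbol\beta^\top(2\boldsymbol R-\mu\boldsymbol S)\boldsymbol\beta
=\boldsymbol z^\top\boldsymbol A\boldsymbol z .
$$

Two symmetric matrices with the same quadratic form are equal. ∎

## Appendix C: Proof of Theorem 2

Average (2) over the $N(N-1)$ ordered pairs. The terms $r_i-r_j$ cancel, and $\sum_{i\ne j}\beta_{i,j}^2=2\|\boldsymbol\beta\|^2$. Thus

$$
D(\boldsymbol\beta)=\frac{2\mu c}{N(N-1)}\,\|\boldsymbol\beta\|^2,
$$

which is (4). At a nonzero state this is positive if and only if $c>0$, that is, $\mu<N/(N-1)$. ∎

## Appendix D: Proof of Theorem 3

*(i)* In a balanced network, (6) becomes

$$
D(\boldsymbol\beta)=\mu c\sum_{a<b}(p_{a,b}+p_{b,a})\beta_{a,b}^2 .
$$

The sum is nonnegative, and it vanishes exactly when the drifts are constant on each connected component. It is therefore positive at every nonzero state if and only if the network is connected. In that case $D$ has the sign of $c$ at every nonzero state.

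*(ii)* The imbalances sum to zero and are not all zero, so some $\sigma_m$ is negative. For any such $m$, let the drift of node $m$ exceed a common drift of all other nodes by $1$. Since $\sum_{b\ne m}\sigma_b=-\sigma_m$, equation (6) gives

$$
\frac D\mu=\sum_{b\ne m}w_{m,b}=c\sum_b(p_{m,b}+p_{b,m})+(N-2)\sigma_m .
$$

The sum multiplying $c$ is at least $|\sigma_m|>0$, so $D>0$ rearranges to (5). For $N\ge3$, the right side of (5) is strictly less than $N/(N-1)$. Together with (i), this proves the last assertion. ∎
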